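\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{Stackelberg Games with Path-Dependent Influence of a Hidden Control: Costless Deterrence and the Value of the Leader}
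\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study principal--agent games in which the leader observes a Brownian output whose drift \textit{depends on the path of a hidden control}. We assume that the action set is compact and that the drift is a bounded, weakly continuous functional of the control path alone. We determine exactly which deviations of the follower can be deterred by fines of vanishing expected size; the criterion is a deterministic tracking game. When the follower has separable preferences and his utility is unbounded below, this gives an exact formula for the value of the leader. For additive memory, including pointwise delays, the formula extends Sannikov's reduction, and the incentive constraint survives only for the part of the control that has no after-effect. Finally, we compute the value of the Holmstr\"om--Milgrom model with bounded effort, quadratic cost and linear memory. It is discontinuous at zero memory. With memory of size $\eps$ and payments bounded by $\ell$, the transition takes place at the scale $\ell\asymp\eps^{-2}$.
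\end{abstract}

\section{Introduction}

Stackelberg games in which the leader cannot see the control of the follower are the basic model for compensation, delegation and regulation. In the classical version, the leader (she) observes
\[
dx_t=b(\al_t)dt+dw_t
\]
and commits to a payment that depends on the path $X$ of $x$. Let $U$ be the utility function of the follower (he) and let $\xi$ be the utility of the payment. He chooses $\al$ to maximize $\bE[\xi-\int_0^Tc(\al_t)dt]$. One wants to find
\[
V=\sup_\xi\,\bE\big[g(X)-U^{-1}(\xi)\big],
\]
where the expectation is computed under a best response that gives him at least a reservation level. The value that she would obtain if she could dictate $\al$ is called the \textit{first best}.

Two results shape this subject. The first is the reduction of Sannikov \cite{San08}, proved in general by Cvitani\'c, Possama\"i and Touzi \cite{CPT}, which turns the game into a single control problem. The second is due to Holmstr\"om and Milgrom \cite{HM}. Mirrlees \cite{Mir} had shown that, in a one-period Gaussian model, severe fines on very rare outcomes bring the leader arbitrarily close to the first best. Holmstr\"om and Milgrom showed that this device fails against a follower who revises his control continuously. In their model a linear contract is optimal and hidden action has a positive cost.

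This paper asks what becomes of both results when the drift depends on the path of the control. Control problems and Nash games of this kind were formulated by Saporito \cite{Sap}, who proposed Stackelberg games as a next step. Our guiding example is
\begin{equation}\label{eq:example}
dx_t=(\al_t+\eps\,\al_{t-\tau})dt+dw_t ,
\end{equation}
which for $\eps=-1$ is the main example of \cite{Sap}. Here the follower still acts instantly and revises continuously. Nevertheless, if his actions are bounded and his utility is unbounded below, then for \textit{every} $\eps\neq0$ the leader does as well as if she could dictate the control on $[0,T-\tau]$.

We work throughout with a compact action set, uncontrolled volatility, and a bounded drift that is a weakly continuous functional of the control path. The results are the following.
\begin{itemize}
\item A deviation can be deterred at no cost if and only if, with positive probability, it leaves the follower at some time unable to imitate all that an obedient follower could do afterwards (Theorem \ref{thm:deter}).
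\item For separable preferences with utility unbounded below, $V$ is the value of the game in which all such deviations are forbidden (Theorem \ref{thm:value}). No convexity is needed.
\item If, in addition, the memory is additive, $V$ is the value of a control problem with one extra scalar state and a pointwise incentive constraint (Theorem \ref{thm:reduction}). In several standard cases $V$ is the first best (Corollary \ref{cor:fb}).
\item In the Holmstr\"om--Milgrom model with quadratic cost, linear memory of size $\eps\to0$ and payments bounded by $\ell\to\infty$, the classical value persists if $\eps^2\ell\to0$. It is replaced by an explicit, strictly larger value if $\eps^2\ell\to\infty$ (Theorem \ref{thm:HM}).
\end{itemize}

Contracting with path-dependence in the \textit{state} is treated in \cite{CPT}, together with volatility control. Abi Jaber and Villeneuve \cite{AJV} consider Gaussian Volterra outputs in which effort and noise pass through the same kernel, and find that linear contracts remain optimal in dimension one. In both works the control acts through the noise. Delay in the control destroys this structure, as Gozzi and Masiero \cite{GM} emphasize for problems with one player, and our conclusions are very different.

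Persistent hidden effort is difficult because a follower who has deviated holds private information. In discrete time, Fernandes and Phelan \cite{FP} add off-path continuation values to the state. In continuous time, the usual method is the first-order approach, followed by a verification of global optimality under further conditions; see \cite{San14,Prat} and, for persistence caused by learning, \cite{PJ,HWYG}. We deal with all deviations directly. Our formulas do not apply to limited liability or to unbounded effort. The closest result that we know is due to M\"uller \cite{Mul}: if the follower can revise his control only at discrete dates, a random spot check approximates the first best. That argument relies on his inability to react during the check, whereas our follower can always react.

Our approach combines Mirrlees' fines with two other ideas. From Legros and Matthews \cite{LM} and Rahman \cite{Rah} we take the idea of prescribing unusual actions with small probability, so that deviations become detectable. From Krasovskii and Subbotin \cite{KS} we take extremal aiming, which we use to select the change of measure that exposes a deviation.

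The rest of this introduction sets up the weak formulation. Section \ref{sec:game} describes the game and characterizes costless deterrence. Section \ref{sec:value} computes the value, and Section \ref{sec:delay} specializes it to delays. The Holmstr\"om--Milgrom model is the subject of Section \ref{sec:HM}.

\subsection{A Short Account of the Weak Formulation}

Fix $T>0$. Let $\Omega$ be the space of continuous paths in $\bR^d$ starting at $0$, with Wiener measure $\bW$. Let $\cA$ be a compact metric space and $\bar\cA$ the set of probability measures on it. Functions on $\cA$ are extended to $\bar\cA$ by integration. We denote by $\Lambda$ the space of relaxed control paths $Z=(z_t)_{t\le T}$, $z_t\in\bar\cA$, with the topology of weak convergence of $dt\,z_t(da)$. It is compact and metrizable. Moreover, $Z\mapsto\int_0^Tf(t,z_t)dt$ is continuous whenever $f$ is bounded, measurable in $t$ and continuous on $\cA$; see \cite{ENJ}.

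As in \cite{Sap}, paths are written in upper case and their values in lower case. The path $Z\otimes_tY$ equals $Z$ before $t$ and $Y$ from $t$ on. It is jointly continuous in $(t,Z,Y)$. The drift is described by its integral $B_t(Z)=\int_0^tb_s(Z)ds$.

\medskip\noindent\textbf{Standing assumption.} \textit{The map $B:\Lambda\to\Omega$ is continuous, $|b|\le K$, and $B_t(Z)$ depends only on the restriction of $Z$ to $[0,t]$.}\medskip

Let $(X,A)$ be the canonical element of $\Omega\times\Lambda$, with values $(x_t,\al_t)$ and filtration $(\cF_t)$, augmented when needed. A \textit{strategy} is a probability $P$ on $\Omega\times\Lambda$ under which
\[
w=x-B(A)\quad\text{is an $(\cF_t)$-Brownian motion.}
\]
Thus the follower may randomize. The set of strategies is $\cP$.

We write $\cE_t(Z)=\exp(\int_0^tb_s(Z)\cdot dx_s-\frac12\int_0^t|b_s(Z)|^2ds)$ for adapted $Z$. Let $\bA$ be the set of closed-loop controls, that is, of adapted Borel maps $\al^*:\Omega\to\Lambda$. Each one defines the \textit{pure} strategy $P^{\al^*}$, the law of $(X,\al^*(X))$ under $\cE_T(\al^*)\bW$. By Girsanov's theorem and the Cauchy--Schwarz inequality,
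\begin{equation}\label{eq:L2}
\bE^P|f(X)|\le e^{K^2T/2}\|f\|_{L^2(\bW)}\qquad\text{for all }P\in\cP.
\end{equation}
The next lemma is of a standard kind; compare \cite{ENJ,BL}.

\begin{lemma}\label{lem:weak}
\textup{(i)} Every sequence $P_n\in\cP$ has a subsequence that converges weakly to some $P\in\cP$. Along it, $\bE^{P_n}F\to\bE^PF$ whenever $F(X,A)$ is Borel in $X$, continuous in $A$, and $\sup_A|F|\in L^2(\bW)$. The same holds if $P_n$ is a strategy for a drift $B^n$ with the same bound $K$, and $B^n\to B$ uniformly.

\textup{(ii)} The pure strategies are dense in $\cP$.
\end{lemma}

\begin{proof}
(i) Tightness follows from $x=w+B^n(A)$. The Brownian property passes to the limit because $B$ is continuous. Finally, $F$ is an element of $L^2(\bW;C(\Lambda))$. Bounded continuous maps are dense in that space, and \eqref{eq:L2} makes the approximation uniform in $n$.

(ii) Let $P\in\cP$ and take a uniform grid $(t_j)$. Replace $A$ by a fixed action on $[0,t_1)$, and on $[t_j,t_{j+1})$ by its average $a_j$ over $[t_{j-1},t_j)$. These paths converge to $A$ as the mesh vanishes. The increments of $w$ after $t_j$ are independent of $\cF_{t_j}$. Hence, by successive conditional distributions, the law of $(w,a_1,a_2,\dots)$ can be realized with $a_j=f_j(w_{\cdot\wedge t_j},\chi)$, where $\chi$ is uniform and independent of $w$.

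For $\delta<t_1$, map the Brownian bridge of $w$ on $[0,\delta]$ measurably onto an independent pair consisting of a new bridge and a uniform variable. Use this variable as $\chi$, and insert the new bridge in the argument of $f_j$. As $\delta\to0$, we approximate the law above by laws in which $a_j$ is a function of $w_{\cdot\wedge t_j}$ alone. For such a control $A$, put $x=w+B(A)$. By induction on $j$, the path $w_{\cdot\wedge t_j}$ is a Borel function of $x_{\cdot\wedge t_j}$, so the law of $(X,A)$ is a pure strategy. Continuity of $B$ concludes the proof.
\end{proof}

The leader will draw lotteries from the output itself. Suppose that $x$ is a Brownian motion plus a drift bounded by $K'$, and let $I$ be an interval of standard Gaussian measure $q$. The Gaussian density is less than $1/2$, so the first coordinate satisfies
\begin{equation}\label{eq:coin}
\Big|P\Big(\frac{x^1_t-x^1_{t-\rho}}{\sqrt\rho}\in I\,\Big|\,\cF_{t-\rho}\Big)-q\Big|\le K'\sqrt\rho .
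\end{equation}

\section{Main results}

\subsection{Stackelberg Games with Path-Dependent Controls}\label{sec:game}

Let $U$ be continuous and strictly increasing on an open interval, with range $(-\infty,\bar u)$, where $\bar u\le\infty$. Exponential and logarithmic utilities are examples. A \textit{contract} is a Borel function $\xi$ on $\Omega$ with values in a compact subset of $(-\infty,\bar u)$. The payoffs of the follower and of the leader are
\[
J^F(\xi,P)=\bE^P[\xi(X)-C(X,A)],\qquad J^L(\xi,P)=\bE^P[g(X)-U^{-1}(\xi(X))].
\]
Here $g\in L^2(\bW)$, and $C$ is bounded, Borel in $X$ and continuous in $A$. Both payoffs are continuous in $P$ by Lemma \ref{lem:weak}.

Fix a reservation level $R$. For a nonempty compact set $\cS\subset\cP$, let $\cR(\xi,\cS)$ be the set of maximizers of $J^F(\xi,\cdot)$ on $\cS$, and put
\[
V(\cS)=\sup\big\{J^L(\xi,P):\ \xi\text{ a contract},\ P\in\cR(\xi,\cS),\ J^F(\xi,P)\ge R\big\}.
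\]
The value of the Stackelberg game is $V=V(\cP)$.

We now compare two control histories by a deterministic game. One player extends $Z^*$ piece by piece, and the other extends $Z$, trying to produce the same drift. For $\pi=(s_0\le s_1\le\dots\le s_l=T)$, with $s_0\ge0$, define
\begin{align*}
G^\pi_l(Z,Z^*)&=\sup_{s\in[s_0,T]}\big|(B_s-B_{s_0})(Z)-(B_s-B_{s_0})(Z^*)\big|,\\
G^\pi_k(Z,Z^*)&=\max_{Y^*\in\Lambda}\,\min_{Y\in\Lambda}\,G^\pi_{k+1}(Z\otimes_{s_k}Y,\,Z^*\otimes_{s_k}Y^*),\qquad k<l,
\end{align*}
and $D_\pi=G_0^\pi$. By compactness, $G_k^\pi$ is jointly continuous in $(\pi,Z,Z^*)$ for fixed $l$. It depends on the paths only through their restrictions to $[0,s_k]$. Inserting a point of $[s_0,T]$ into $\pi$ cannot decrease $D_\pi$, because $\min\max\ge\max\min$.

\begin{definition}[Covering]
The path $Z$ \textbf{covers} $Z^*$, written $Z\succeq Z^*$, if $D_\pi(Z,Z^*)=0$ for every $\pi$, with every starting point $s_0$. For $\al^*\in\bA$, let
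\[
\cP(\al^*)=\{P\in\cP:\ A\succeq\al^*(X)\ \ P\text{-a.s.}\}.
\]
\end{definition}

This is a simulation relation in the sense of Milner \cite{Mil}. By continuity, it is enough to test the countably many dyadic $\pi$ with $0<s_0<T$. Hence $\cP(\al^*)$ is compact, by Lemma \ref{lem:weak}. It contains $P^{\al^*}$, since a path covers itself by copying.

\begin{definition}[Costless Fines]
A sequence of bounded Borel functions $\Pi_n:\Omega\to[0,\infty)$ is \textbf{costless for} $\al^*\in\bA$ if there are $\hat\al^n\in\bA$ such that
\[
\bW(\hat\al^n\ne\al^*)\to0\qquad\text{and}\qquad\bE^{P^{\hat\al^n}}[\Pi_n]\to0 .
\]
\end{definition}

In words, a follower who obeys the order $\al^*$ outside a rare event can make his expected fine negligible.

\begin{theorem}[Deterrence Theorem]\label{thm:deter}
Under the standing assumption, let $\al^*\in\bA$.
\begin{enumerate}
\item[\textup{(a)}] There is a sequence $(\Pi_n)$, costless for $\al^*$, with the following property: if $P_n\in\cP$ and $\sup_n\bE^{P_n}[\Pi_n]<\infty$, then every limit point of $(P_n)$ lies in $\cP(\al^*)$.
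\item[\textup{(b)}] For every sequence $(\Pi_n)$ costless for $\al^*$ and every $P\in\cP(\al^*)$, there are $P_n\in\cP$ such that $P_n\to P$ in total variation and $\bE^{P_n}[\Pi_n]\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of \textup{(a)}]
\textit{Step 1: the constants.} Fix a large $n$ and put
\[
N=2^n,\qquad t_k=kT/N,\qquad\eta=N^{-1/4},\qquad\delta=\eta/(6N).
\]
For $1\le i<N$, let $\pi_i=(t_i,\dots,t_N)$. Denote by $G_{i,k}$ the value of the corresponding game at the date $t_k$, so that $G_{i,i}=D_{\pi_i}$. We make the following choices, in this order.

By uniform continuity, there are $Y^1,\dots,Y^m\in\Lambda$ such that the functions
\[
G^j_{i,k}(Z,Z^*)=\min_YG_{i,k+1}(Z\otimes_{t_k}Y,\,Z^*\otimes_{t_k}Y^j)
\]
satisfy $\max_jG^j_{i,k}\ge G_{i,k}-\delta$ everywhere, for all $i\le k<N$. Put $q=1/(mN^2)$, and choose disjoint intervals $I_1,\dots,I_m$ of Gaussian measure $q$.

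Let $r$ be a Borel map from the ball $\{|v|\le2KT\}$ onto a finite subset of it, with $r(0)=0$ and $|r(v)-v|\le1/N$. Let $\Theta$ be the finite set of functions that are constant on each $[t_k,t_{k+1})$ and take values in the range of $r$. Choose $\lambda>0$ such that
\begin{equation}\label{eq:lambda}
\frac{(q/2)^N}{n|\Theta|}\,e^{\lambda\eta^2/64}\ge n .
\end{equation}
Finally, choose $\rho\in(0,T/N)$ with $(K+2KT\lambda)\sqrt\rho\le q/2$. Take it so small that modifying $Z$ and $Z^*$ on an interval of length $\rho$ changes each $G_{i,k}$ and each $G^j_{i,k}$ by at most $\delta$.

\textit{Step 2: the fine.} For $1\le k<N$, let $\zeta_k=j$ if $(x^1_{t_k}-x^1_{t_k-\rho})/\sqrt\rho\in I_j$, and $\zeta_k=0$ if there is no such $j$. Let $\hat\al$ equal $Y^j$ on $[t_k,t_{k+1})$ when $\zeta_k=j\ge1$, and $\al^*$ otherwise. Then $\hat\al\in\bA$ and $\bW(\hat\al\ne\al^*)\le Nmq=1/N$. Write $\hat A=\hat\al(X)$ and $\hat w=x-B(\hat A)$, and define
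\[
\Pi=\frac1{n|\Theta|}\sum_{\theta\in\Theta}\exp\Big(\lambda\int_0^T\theta_t\cdot d\hat w_t-\frac{\lambda^2}2\int_0^T|\theta_t|^2dt\Big).
\]
The integrals are finite sums, so $\Pi$ is a Borel function of $X$. It belongs to $L^2(\bW)$, and its expectation under $P^{\hat\al}$ is $1/n$. We claim that
\begin{equation}\label{eq:key}
\bE^P[\Pi]\ge n\,P\big(D_{\pi_i}(A,\hat A)>\eta\big)\qquad\text{for all }P\in\cP,\ 1\le i<N .
\end{equation}

\textit{Step 3: aiming at the tracking error.} Fix $P$ and $i$. For $s\ge t_i$, put
\[
e_s=(B_s-B_{t_i})(A)-(B_s-B_{t_i})(\hat A),
\]
so that $d\hat w=dw+de$ on $[t_i,T]$. Let $\nu$ be the first $k\ge i$ with $|e_{t_k}|\ge\eta/4$, and $\nu=N$ if there is none. Define the adapted process $\theta$ as $r(e_{t_k})$ on $[t_k,t_{k+1})$ for $i\le k<\nu$, and as $0$ elsewhere. Since $|e_{t_{k+1}}-e_{t_k}|\le2KT/N$,
\[
\int_{t_i}^T\theta\cdot de\ \ge\ \sum_{k=i}^{\nu-1}e_{t_k}\cdot(e_{t_{k+1}}-e_{t_k})-\frac{2KT}N\ \ge\ \frac12|e_{t_\nu}|^2-\frac{2K^2T^2+2KT}N .
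\]
Suppose that $G_{i,N}(A,\hat A)=\sup_s|e_s|\ge\eta/2$. If $n$ is large, depending only on $KT$, then $|e_{t_\nu}|\ge\eta/4$ and the right-hand side is at least $\eta^2/64$.

Let $\tilde P=\exp(\lambda\int\theta\cdot dw-\frac{\lambda^2}2\int|\theta|^2dt)P$. Every path of $\theta$ belongs to $\Theta$. Keeping, path by path, only that term of the sum defining $\Pi$, we find
\begin{equation}\label{eq:tilt}
n|\Theta|\,\bE^P[\Pi]\ge\bE^{\tilde P}\Big[\exp\Big(\lambda\int_{t_i}^T\theta\cdot de\Big)\Big]\ge e^{\lambda\eta^2/64}\,\tilde P\big(G_{i,N}(A,\hat A)\ge\eta/2\big).
\end{equation}

\textit{Step 4: the lotteries play the tracking game.} Put $A^{[k]}=A\otimes_{t_k-\rho}Y^1$, and define $\hat A^{[k]}$ in the same way. Let $j_k$ be the smallest maximizer of $j\mapsto G^j_{i,k}(A^{[k]},\hat A^{[k]})$. It is $\cF_{t_k-\rho}$-measurable. On $\{\zeta_k=j_k\}$, the choices of Step 1 give
\[
G_{i,k+1}(A,\hat A)\ge G^{j_k}_{i,k}(A,\hat A)\ge\max_jG^j_{i,k}(A,\hat A)-2\delta\ge G_{i,k}(A,\hat A)-3\delta .
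\]
The event $E=\{G_{i,i}(A^{[i]},\hat A^{[i]})>\eta-\delta\}$ lies in $\cF_{t_i-\rho}$ and contains $\{D_{\pi_i}(A,\hat A)>\eta\}$. On
\[
E'=E\cap\bigcap_{k=i}^{N-1}\{\zeta_k=j_k\}
\]
we have $G_{i,N}(A,\hat A)\ge\eta-2\delta-3(N-1)\delta\ge\eta/2$.

Under $\tilde P$, the drift of $x$ is bounded by $K+2KT\lambda$. By \eqref{eq:coin}, $\tilde P(\zeta_k=j_k\,|\,\cF_{t_k-\rho})\ge q/2$. Also, $\tilde P=P$ on $\cF_{t_i}$. Successive conditioning therefore gives $\tilde P(E')\ge(q/2)^NP(E)$. Together with \eqref{eq:tilt} and \eqref{eq:lambda}, this proves \eqref{eq:key}.

\textit{Step 5: conclusion.} By \eqref{eq:L2}, we can truncate $\Pi$ to a bounded $\Pi_n\le\Pi$ with $\bE^P[\Pi-\Pi_n]\le1$ for all $P$. The sequence $(\Pi_n)$ is costless for $\al^*$. Fix a dyadic $\pi$ with $0<s_0<T$. For large $n$, it is refined by some $\pi_i$ with $t_i=s_0$. Thus \eqref{eq:key} and \eqref{eq:L2} give
\[
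P_n\big(D_\pi(A,\al^*(X))>2^{-n/4}\big)\le\frac{1+\bE^{P_n}[\Pi_n]}n+e^{K^2T/2}2^{-n/2}\longrightarrow0 .
\]
Since $D_\pi$ is bounded, Lemma \ref{lem:weak} shows that $\bE^P[D_\pi(A,\al^*(X))]=0$ for every limit point $P$. Hence $P\in\cP(\al^*)$.
\end{proof}

\begin{proof}[Proof of \textup{(b)}]
The follower will use $P$ until this becomes dangerous, and imitate obedience afterwards. Work under $Q=\cE_T(A)^{-1}P$, for which $x$ is a Brownian motion. Fix $\hat\al\in\bA$ and $\kappa>1$. Write $\hat A=\hat\al(X)$ and $L_t=\cE_t(A)/\cE_t(\al^*)$, and define the stopping time
\[
\sigma=\sup\{t\le T:\hat\al=\al^*\text{ on }[0,t]\}\wedge\inf\{t:L_t\ge\kappa\}.
\]
Since $\hat A=\al^*(X)$ on $[0,\sigma]$, almost surely $D_\pi(A,\hat A)=0$ for every $\pi$ that starts at $\sigma$.

Given $l$, take $s_k=(\sigma+kT/l)\wedge T$ for $0\le k\le l$. Put $Z^0=A$ and $Z^{k+1}=Z^k\otimes_{s_k}Y^k$, where $Y^k$ is an $\cF_{s_{k+1}}$-measurable minimizer of $Y\mapsto G^\pi_{k+1}(Z^k\otimes_{s_k}Y,\hat A)$. Such a minimizer exists by the measurable maximum theorem \cite[Theorem 18.19]{AB}. By induction, $G^\pi_k(Z^k,\hat A)=0$ for all $k$. Therefore the last path, which we call $Z^{(l)}$, satisfies
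\begin{equation}\label{eq:imitate}
Z=A\ \text{ on }[0,\sigma],\qquad B(Z)-B(\hat A)\ \text{ is constant on }[\sigma,T].
\end{equation}
Its restriction to $[0,t]$ is $\cF_{(t+T/l)\wedge T}$-measurable.

Let $Q'$ be a limit point, as $l\to\infty$, of the laws of $(X,A,Z^{(l)})$, and denote the third coordinate by $Z$. Property \eqref{eq:imitate} says that a bounded nonnegative function vanishes, and this function is measurable in $(X,A)$ and continuous in $Z$. The marginal of $(X,A)$ is fixed, so \eqref{eq:imitate} holds under $Q'$, as in Lemma \ref{lem:weak}(i). For $t<s$ and large $l$, the increments of $x$ after $s$ are independent of $(X,A,Z^{(l)})$ restricted to $[0,t]$. Letting $l\to\infty$ and then $s\downarrow t$, we see that $x$ is a $Q'$-Brownian motion in the filtration of $(X,A,Z)$.

The law $P'$ of $(X,Z)$ under $\cE_T(Z)Q'$ is therefore a strategy. By \eqref{eq:imitate}, $\cE_T(Z)=L_\sigma\,\cE_T(\hat A)\le\kappa\,\cE_T(\hat A)$. On $\{\sigma=T\}$ we have $Z=A$ and $\cE_T(Z)=\cE_T(A)$. Hence
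\[
\bE^{P'}[\Pi_n]\le\kappa\,\bE^{P^{\hat\al}}[\Pi_n],\qquad
\|P'-P\|_{TV}\le P(\hat\al\ne\al^*)+P\big(\textstyle\sup_tL_t\ge\kappa\big).
\]
It remains to take $\hat\al=\hat\al^n$, to let $\kappa=\kappa_n\to\infty$ slowly enough, and to use \eqref{eq:L2}.
\end{proof}

\begin{remark}[No Memory]
If $b_t(Z)=b(z_t)$, every path covers every other one, by copying. Part (b) then says that costless fines deter nothing, which is the observation of \cite{HM}.
\end{remark}

\begin{remark}[Experience and Fatigue]
Covering need not be symmetric. Take $d=1$, $\cA=[0,1]$, identify $z_t$ with its mean, and let $b_t(Z)=z_t\,\psi(\int_0^tz_sds)$, where $\psi$ is continuous and bounded away from zero. Then $b_t=z_t\,\tilde\psi(B_t)$ for a function $\tilde\psi$ with the same monotonicity as $\psi$. To match full effort after time $t$, one needs $\tilde\psi(B_t(Z))\ge\tilde\psi(B_t(Z^*))$. For strictly monotone $\psi$ this inequality persists while the drifts agree, so it is also sufficient. If $\psi$ is strictly increasing, $Z\succeq Z^*$ therefore means $\int_0^tz\ge\int_0^tz^*$ for all $t$. If $\psi$ is strictly decreasing, the inequality is reversed. Shirking is deterred at no cost when work builds skill, but not when it causes fatigue.
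\end{remark}

\subsection{The Value of the Leader}\label{sec:value}

To pass from approximate to exact best responses, we give the follower a small share of the payoff of the leader. This device is used for static contracts in \cite{DRT}.

\begin{lemma}\label{lem:share}
Given a contract $\xi$ and $\delta>0$, there are $\eta>0$ and a contract $\xi'\ge\xi+\eta$ with the following property. If $P,P'\in\cP$ satisfy
\[
J^F(\xi,P')\le J^F(\xi,P)+\eta\qquad\text{and}\qquad J^F(\xi',P')\ge J^F(\xi',P),
\]
then $J^L(\xi',P')\ge J^L(\xi,P)-4\delta$.
\end{lemma}

\begin{proof}
By \eqref{eq:L2}, there is a bounded $f$ on $\Omega$ with $\bE^P|f-g+U^{-1}(\xi)|\le\delta$ for all $P$. Put $\xi'=\xi+s(f+\|f\|_\infty+\delta)$ and $\eta=s\delta$. For small $s>0$, $\xi'$ is a contract and $U^{-1}(\xi')\le U^{-1}(\xi)+\delta$. Subtracting the two hypotheses gives $\bE^{P'}f\ge\bE^Pf-\delta$. Thus
\[
J^L(\xi',P')\ge\bE^{P'}f-2\delta\ge\bE^Pf-3\delta\ge J^L(\xi,P)-4\delta.\qedhere
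\]
\end{proof}

\begin{theorem}[Value Formula]\label{thm:value}
Under the standing assumption and for the payoffs of Section \ref{sec:game}, with $U$ unbounded below,
\[
V=\sup_{\al^*\in\bA}V\big(\cP(\al^*)\big).
\]
The value $V$ is unchanged if the follower always selects the best response that is worst for the leader.
\end{theorem}

\begin{proof}
Let $P\in\cR(\xi,\cP)$ with $J^F(\xi,P)\ge R$, let $\delta>0$, and take $\xi'$ and $\eta$ from Lemma \ref{lem:share}. By Lemma \ref{lem:weak}, there is $\al^*\in\bA$ with
\[
J^F(\xi,P^{\al^*})\ge J^F(\xi,P)-\eta,\qquad J^L(\xi,P^{\al^*})\ge J^L(\xi,P)-\delta .
\]
For \textit{every} $P'\in\cR(\xi',\cP(\al^*))$, the pair $(P^{\al^*},P')$ satisfies the hypotheses of Lemma \ref{lem:share}. Consequently,
\begin{equation}\label{eq:upper}
J^F(\xi',P')\ge J^F(\xi',P^{\al^*})\ge R,\qquad J^L(\xi',P')\ge J^L(\xi,P)-5\delta .
\end{equation}
This proves that $V$ is at most the supremum.

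For the reverse inequality, fix $\al^*$ and $P\in\cR(\xi,\cP(\al^*))$ with $J^F(\xi,P)\ge R$. Take $\xi'$ and $\eta$ from Lemma \ref{lem:share}, and $\Pi_n$ from Theorem \ref{thm:deter}(a). Since $U$ is unbounded below, $\xi_n=\xi'-\Pi_n$ is a contract. Let $P_n\in\cR(\xi_n,\cP)$ be arbitrary. By Theorem \ref{thm:deter}(b),
\[
\liminf_n\big(J^F(\xi',P_n)-\bE^{P_n}[\Pi_n]\big)\ge J^F(\xi',P)\ge R+\eta .
\]
So the follower accepts $\xi_n$ for large $n$, and $\bE^{P_n}[\Pi_n]$ is bounded. Every limit point $P'$ of $(P_n)$ satisfies $J^F(\xi',P')\ge J^F(\xi',P)$. It also lies in $\cP(\al^*)$, so $J^F(\xi,P')\le J^F(\xi,P)$. Fines only lower the payment, and Lemma \ref{lem:share} yields
\[
\liminf_nJ^L(\xi_n,P_n)\ge\liminf_nJ^L(\xi',P_n)\ge J^L(\xi,P)-4\delta .
\]
Since the best responses $P_n$ were arbitrary, both assertions follow.
\end{proof}

\subsubsection{Delayed Control}\label{sec:delay}

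We now consider \textit{additive memory}:
\begin{equation}\label{eq:additive}
b_t(Z)=b_0(z_t)+\int_{(0,t]}\mu(dr)\,\phi(z_{t-r}),\qquad C(X,Z)=\int_0^Tc(t,X,z_t)dt .
\end{equation}
The functions $b_0:\cA\to\bR^d$ and $\phi:\cA\to\bR^{d'}$ are continuous. The finite measure $\mu$ on $(0,T]$ takes values in the $d\times d'$ matrices and may have atoms. The cost $c$ is bounded, progressively measurable and continuous in the action. With $M(r)=\mu((0,r])$,
\[
B_t(Z)=\int_0^t\big(b_0(z_s)+M(t-s)\phi(z_s)\big)ds ,
\]
so the standing assumption holds. Let $\Gamma_t$ be the orthogonal projection of $\bR^{d'}$ whose kernel is
\[
\{v:\ M(r)v=0\text{ for all }r<T-t\}.
\]
Thus $\Gamma_t\phi(a)$ is the part of an action taken at time $t$ that has an after-effect before $T$. Given $Z$ and $Z^*$, put $\Delta_r=\phi(z_r)-\phi(z_r^*)$ and
\begin{equation}\label{eq:h}
h(t,s)=\int_0^t\big(M(s-r)-M(t-r)\big)\Delta_r\,dr,\qquad0\le t\le s\le T .
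\end{equation}
This function is continuous.

\begin{proposition}\label{prop:cover}
For the drift \eqref{eq:additive}, the following are equivalent: \textup{(i)} $Z\succeq Z^*$; \textup{(ii)} $h\equiv0$; \textup{(iii)} $\Gamma_t\phi(z_t)=\Gamma_t\phi(z^*_t)$ for almost every $t$. When they hold, the memory terms in $b(Z)$ and $b(Z^*)$ agree almost everywhere.
\end{proposition}

\begin{proof}
Fix $t$, and put $S(Y)_s=\int_t^s(b_0(y_r)+M(s-r)\phi(y_r))dr$ for $s\ge t$. If $Z$ and $Z^*$ are continued from time $t$ by $Y$ and $Y^*$, the tracking error is $h(t,\cdot)+S(Y)-S(Y^*)$. So (ii) implies (i), by copying. If (i) holds, the game with one round shows that the bounded set $S(\Lambda)$ is mapped into itself by the translation by $-h(t,\cdot)$. This forces (ii).

Assume (ii). For $s<s'$, differentiate $h(t,s')-h(t,s)=0$ with respect to $t$. For almost every $t$, we get $M(s'-t)\Delta_t=M(s-t)\Delta_t$ for all rational $s<s'$ in $(t,T)$. Let $s\downarrow t$. Since $M$ is right-continuous and $M(0)=0$, we obtain (iii).

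Conversely, (iii) gives $M(s-r)\Delta_r=0$ for almost every $r$ and all $s\in[r,T)$. This implies (ii) and the last assertion.
\end{proof}

Define the \textit{constrained} Hamiltonian
\[
H(t,X,p,v)=\max\big\{p\cdot b_0(a)-c(t,X,a):\ a\in\bar\cA,\ \Gamma_t\phi(a)=v\big\},\qquad v\in\Gamma_t\phi(\bar\cA).
\]
Consider triples $(u_0,p,\al)$, where $u_0\ge R$, $\al\in\bA$, and $p$ is progressively measurable in the filtration of $X$, with $\int_0^T|p_t|^2dt<\infty$. Under $P^\al$, put
\[
u_t=u_0+\int_0^tc(s,X,\al_s)ds+\int_0^tp_s\cdot dw_s .
\]
The triple is \textit{admissible} if $u$ is bounded, $u_T$ is a contract, and almost everywhere
\begin{equation}\label{eq:IC}
p_t\cdot b_0(\al_t)-c(t,X,\al_t)=H\big(t,X,p_t,\Gamma_t\phi(\al_t)\big).
\end{equation}

\begin{theorem}[Reduction Theorem]\label{thm:reduction}
For the game of Section \ref{sec:game} with additive memory \eqref{eq:additive},
\[
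V=\sup\big\{\bE^{P^\al}[g(X)-U^{-1}(u_T)]:\ (u_0,p,\al)\text{ admissible}\big\}.
\]
\end{theorem}

\begin{proof}
Fix $\al^*\in\bA$. Put $v^*_t=\Gamma_t\phi(\al^*_t)$, and let $m^*_t$ be the memory term of $b_t(\al^*)$. By Proposition \ref{prop:cover}, under every $P\in\cP(\al^*)$ we have $\Gamma_t\phi(\al_t)=v_t^*$ and $dx_t=(b_0(\al_t)+m^*_t)dt+dw_t$. Suppose that $u$ and $p$ are adapted to $X$, that $u$ is bounded, and that
\begin{equation}\label{eq:bsde}
du_t=-H(t,X,p_t,v^*_t)dt+p_t\cdot(dx_t-m^*_tdt).
\end{equation}
Under such a $P$, the bounded process $u_t-\int_0^tc(s,X,\al_s)ds$ has drift $p_t\cdot b_0(\al_t)-c-H\le0$. Hence $J^F(u_T,P)\le u_0$, with equality if $\al_t$ attains the maximum in $H$ almost everywhere.

An admissible triple satisfies \eqref{eq:bsde} with $\al^*=\al$. Therefore $P^\al\in\cR(u_T,\cP(\al))$ and $J^F(u_T,P^\al)=u_0\ge R$. By Theorem \ref{thm:value}, $V$ is at least the supremum.

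Conversely, take $\xi'$ and $\al^*$ as in \eqref{eq:upper}. On Wiener space, \eqref{eq:bsde} with $u_T=\xi'$ is a backward equation whose generator is Lipschitz in $p$ and bounded at $p=0$. It has a square-integrable solution \cite{PP}, and $|u|\le\|\xi'\|_\infty+T\|c\|_\infty$ by comparison. By the measurable maximum theorem, some $\al\in\bA$ attains the maximum in $H(t,X,p_t,v_t^*)$. Then $P^\al\in\cR(\xi',\cP(\al^*))$. By \eqref{eq:upper}, the triple $(u_0,p,\al)$ is admissible and yields at least $J^L(\xi,P)-5\delta$.
\end{proof}

\begin{remark}
For $\mu=0$ we have $\Gamma_t=0$, and \eqref{eq:IC} is the constraint of \cite{San08,CPT}. In general, the leader faces a single control problem with path-dependent influence of the control, of the type studied in \cite{Sap}. The only added state is the promised utility $u$. For example \eqref{eq:example} with $\eps\ne0$, we have $\Gamma_t=1$ for $t<T-\tau$ and $\Gamma_t=0$ afterwards. If $\cA$ is an interval and $c$ is convex in the action, every $\cA$-valued control satisfies \eqref{eq:IC} on $[0,T-\tau)$, whatever $p$ is.
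\end{remark}

\begin{corollary}[First Best]\label{cor:fb}
In the game of Section \ref{sec:game}, the value $V$ equals the first best $\sup\{J^L(\xi,P):J^F(\xi,P)\ge R\}$ in each of the following cases:
\begin{enumerate}
\item[\textup{(i)}] the drift is \eqref{eq:additive}, $\phi=b_0$, and $\mu$ is a scalar measure whose support in $[0,T]$ contains $0$;
\item[\textup{(ii)}] the drift is \eqref{eq:additive} and $b_0=0$;
\item[\textup{(iii)}] $t\mapsto b_t(Z)$ is continuous for every $Z$.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case, $Z\succeq Z^*$ implies $B(Z)=B(Z^*)$. In (i) and (ii), this follows from Proposition \ref{prop:cover}. In (iii), for each $t\in(0,T)$ some continuation $Z\otimes_tY$ has the drift of $Z^*$ after $t$, and continuity gives $b_t(Z)=b_t(Z^*)$.

Hence all strategies in $\cP(\al^*)$ give $X$ the same law. By Theorem \ref{thm:value}, $V\ge J^L(\xi,P^{\al^*})$ whenever $J^F(\xi,P^{\al^*})\ge R$. For a general pair $(\xi,P)$ with $J^F(\xi,P)\ge R$, add a small constant to $\xi$ and approximate $P$ by pure strategies.
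\end{proof}

\begin{remark}[Learning]
Suppose that the output is $d\tilde x_t=(\al_t+\vartheta_t)dt+dw'_t$, where the productivity $\vartheta_t=\vartheta_0+vw''_t$ is seen by neither player. Assume that $\vartheta_0\sim N(0,v)$ and the Brownian motions $w'$, $w''$ are independent. The Kalman filter then has constant variance $v$. The process defined by $dx_t=d\tilde x_t-vx_tdt$ carries the same information as $\tilde x$, and
\[
dx_t=\Big(\al_t-v\int_0^te^{-vr}\al_{t-r}dr\Big)dt+dw_t,
\]
where $w$ is the innovation process of the follower. With bounded effort and utility unbounded below, case (i) gives the first best for every $v>0$.
\end{remark}

\subsection{The Holmstr\"om--Milgrom Model}\label{sec:HM}

We finish with an explicit model, in which we can also measure how large the fines must be. Take $d=1$ and $\cA=[0,\bar a]$ with $\bar a>1$, and write $\bar\al_t$ for the mean of $\al_t$. Let $\mu\neq0$ be a finite signed measure on $(0,T)$, and let $\tau\in[0,T)$ be the infimum of its support. For $\eps\ge0$,
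\[
dx_t=\Big(\bar\al_t+\eps\int_{(0,t]}\bar\al_{t-r}\,\mu(dr)\Big)dt+dw_t,\qquad C(A)=\int_0^Tc(\al_t)dt,\qquad c(a)=\frac{a^2}2 .
\]
In this section $\xi$ denotes the payment itself. It is a bounded Borel function with $|\xi|\le\ell$, where $\ell\in(0,\infty]$. Given $\gamma>0$, the follower minimizes
\[
\cD(\xi,P)=\bE^P\big[e^{-\gamma(\xi-C(A))}\big]
\]
and accepts the contract if the minimum is at most $1$. Best responses exist by Lemma \ref{lem:weak}. Let $V(\eps,\ell)$ be the supremum of $\bE^P[x_T-\xi]$ over accepted contracts and best responses. With $m_t=1+\eps M(T-t)$, define
\[
V_{\rm HM}=\frac T{2(1+\gamma)},\qquad
\bar V(\eps)=\int_0^{T-\tau}\max_{a\in\cA}\Big(m_ta-\frac{a^2}2\Big)dt+\frac\tau{2(1+\gamma)} .
\]

\begin{theorem}[Value and Threshold]\label{thm:HM}
In this model, $V(0,\infty)=V_{\rm HM}$, while $V(\eps,\infty)=\bar V(\eps)$ for every $\eps>0$. Moreover, as $\eps\to0$ and $\ell\to\infty$,
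\[
V(\eps,\ell)\longrightarrow
\begin{cases}
V_{\rm HM},&\text{if }\eps^2\ell\to0,\\[4pt]
V_{\rm HM}+\dfrac{\gamma\,(T-\tau)}{2(1+\gamma)},&\text{if }\eps^2\ell\to\infty .
\end{cases}
\]
\end{theorem}

The value at $\eps=0$ is that of \cite{HM}, and the second limit is $\bar V(0)$. For $\tau=0$, as with an exponential kernel, $\bar V(\eps)$ is the first best.

\begin{proof}
\textit{Step 1: an entropy bound.} Let $P$ be a best response to $\xi$, with $\cD=\cD(\xi,P)\le1$. Put $\hat P=\cD^{-1}e^{-\gamma(\xi-C)}P$, and write $\bE$ and $\hat\bE$ for the two expectations. By Girsanov's theorem, there is a predictable $p$ such that $\hat w=w+\gamma\int_0^\cdot p_tdt$ is a $\hat P$-Brownian motion. With $\Ent$ denoting relative entropy, we have F\"ollmer's inequalities \cite{Fol}:
\begin{equation}\label{eq:entropy}
\frac{\gamma^2}2\bE\int_0^Tp_t^2dt\le\Ent(P|\hat P),\qquad
\frac{\gamma^2}2\hat\bE\int_0^Tp_t^2dt\le\Ent(\hat P|P).
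\end{equation}
For the first one, put $p^n=p\mathbf 1_{\{|p|\le n\}}$, apply
\begin{equation}\label{eq:DV}
\bE F\le\Ent(P|\hat P)+\log\hat\bE e^F
\end{equation}
to $F=\gamma\int p^nd\hat w-\frac{\gamma^2}2\int(p^n)^2dt$, and let $n\to\infty$. The second one is symmetric.

The form of the density gives
\[
\Ent(\hat P|P)\le\gamma(2\ell+\bar a^2T/2),\qquad \Ent(P|\hat P)=\gamma\bE[\xi-C]+\log\cD\le\gamma\bE[\xi-C].
\]
Let $\hat a_t$ be the point of $\cA$ closest to $p_t$, so that $0\le\hat a_t\le|p_t|$. Since $\bE x_T=\bE\int_0^Tm_t\bar\al_tdt$,
\begin{equation}\label{eq:surplus}
\bE[x_T-\xi]\le\bE\int_0^T\Big(m_t\bar\al_t-\frac{\bar\al_t^2}2\Big)dt-\frac{\Ent(P|\hat P)}\gamma
\le\bE\int_0^T\Big(m_t\bar\al_t-\frac{\bar\al_t^2}2-\frac{\gamma\hat a_t^2}2\Big)dt .
\end{equation}

\textit{Step 2: upper bounds.} Fix $t_0$. Let $Z$ equal $A$ before $t_0$ and $\hat a$ afterwards, and put $\beta=b(Z)-b(A)$. For $s\in[0,1]$, the law of $(X,(1-s)A+sZ)$ under $\exp(s\int\beta dw-\frac{s^2}2\int\beta^2dt)P$ is a strategy. Here the combination is a mixture of measures, so both drift and cost are affine in $s$. Differentiating the criterion of the follower at $s=0$ gives
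\[
0\le\hat\bE\Big[\gamma\big(C(Z)-C(A)\big)+\int_0^T\beta_tdw_t\Big]=\gamma\,\hat\bE\Big[C(Z)-C(A)-\int_0^Tp_t\beta_tdt\Big].
\]
By strong concavity, $p_t(\hat a_t-\bar\al_t)-c(\hat a_t)+c(\al_t)\ge\frac12(\bar\al_t-\hat a_t)^2$. Therefore
\begin{equation}\label{eq:FOC}
\frac12\hat\bE\int_{t_0}^T(\bar\al_t-\hat a_t)^2dt\le-\eps\,\hat\bE\int_0^Tp_t\int_{(0,t]}(\bar z_{t-r}-\bar\al_{t-r})\mu(dr)\,dt .
\end{equation}
For $t_0=T-\tau$, the right-hand side vanishes. So $\bar\al=\hat a$ on $(T-\tau,T]$, where $m_t=1$, and \eqref{eq:surplus} gives $V(\eps,\ell)\le\bar V(\eps)$. For $\eps=0$ and $t_0=0$, the same argument gives $V(0,\ell)\le V_{\rm HM}$.

Now let $\eps\to0$ with $\eps^2\ell\to0$, and take $t_0=0$. Put $F=\int_0^T(\bar\al_t-\hat a_t)^2dt\le\bar a^2T$. By \eqref{eq:FOC} and \eqref{eq:entropy}, $\hat\bE F=O(\eps\sqrt{1+\ell})\to0$. We need only consider contracts with $\bE[x_T-\xi]\ge0$, and for these $\Ent(P|\hat P)$ is bounded, by \eqref{eq:surplus}. Applying \eqref{eq:DV} to $sF$, with $s$ arbitrarily large, gives $\bE F\to0$. Then \eqref{eq:surplus} yields $\limsup V(\eps,\ell)\le V_{\rm HM}$.

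\textit{Step 3: the base contract.} Let $\eps_n\to\eps\ge0$, and let $\ell_n\to\infty$ be finite. It remains to prove that $\liminf_nV(\eps_n,\ell_n)\ge W$ in two cases:
\begin{itemize}
\item[(A)] $\eps_n^2\ell_n\to\infty$, with $W=\bar V(\eps)$; here we put $t_0=T-\tau$;
\item[(B)] $\eps=0$, with $W=V_{\rm HM}$; here we put $t_0=0$.
\end{itemize}
We write $B^n$ for the integrated drift with parameter $\eps_n$, and keep $B$ and $m$ for the limit. Let $a_0=1/(1+\gamma)$. Let $a^*_t$ maximize $m_ta-a^2/2$ over $\cA$ for $t<t_0$, and let $a_t^*=a_0$ for $t\ge t_0$. With $w^*=x-B(a^*)$ and $y>0$, put
\[
\xi^0=y+C(a^*)+\frac\gamma2a_0^2(T-t_0)+a_0(w^*_T-w^*_{t_0}).
\]
Under $P^{a^*}$, we have $\cD=e^{-\gamma y}$ and $\bE[x_T-\xi^0]=W-y$.

\textit{Step 4: the fines.} In case (B), put $\Pi_n=0$ and $\hat\al^n=a^*$. In case (A), fix a sequence $(t_j,s_j,\sigma_j)_{j\ge1}$ that is dense in $\{0<t<s<T\}\times\{-1,1\}$ and has distinct $t_j$. Choose integers $N=N_n\to\infty$ with $N^2=o(\eps_n^2\ell_n)$, and put
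\[
\lambda=N/\eps_n,\qquad q=N^{-2}.
\]
Choose $\rho\le1/N$ such that $K\sqrt\rho\le q/2$ and the intervals $[t_j-\rho,t_j]$, $1\le j\le N$, are disjoint subsets of $[0,T]$. Let $O_j$ be the event in \eqref{eq:coin} for $t=t_j$, and let $E_j$ be the event that $O_j$ is chronologically the first of $O_1,\dots,O_N$ to occur. Under any strategy, $\bigcup_jO_j$ has probability at most $3/(2N)$.

Let $Y^j$ minimize $\sigma_j(B^n_{s_j}-B^n_{t_j})(a^*\otimes_{t_j}Y)$ over $Y\in\Lambda$, with minimum $v_j$. Let $\hat\al^n$ equal $a^*\otimes_{t_j}Y^j$ on $E_j$, and $a^*$ if no $E_j$ occurs. Define
\[
\Pi_n=\sum_{j=1}^N\mathbf 1_{E_j}\exp\Big(\lambda\big[\sigma_j(x_{s_j}-x_{t_j})-v_j\big]-\frac{\lambda^2}2(s_j-t_j)\Big).
\]
Under $\hat\al^n$, its expectation is at most $3/(2N)$.

Let $h$ be given by \eqref{eq:h} with $\Delta=\bar\al-a^*$. By additivity, every control path satisfies
\[
\sigma_j(B^n_{s_j}-B^n_{t_j})(A)-v_j\ge\eps_n\sigma_jh(t_j,s_j).
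\]
Hence $\bE^P[\Pi_n]\ge\bE^P[\mathbf 1_{E_j}e^{N\sigma_jh(t_j,s_j)}]$ for every strategy $P$. The variable $h(t_j,s_j)$ is within $\kappa\rho$ of an $\cF_{t_j-\rho}$-measurable one, where $\kappa=2\bar a\|\mu\|_{TV}$. Conditioning on $\cF_{t_j-\rho}$ and using \eqref{eq:coin}, we obtain, for all $\eta>0$ and $j\le N$,
\begin{equation}\label{eq:audit}
\bE^P[\Pi_n]\ge\frac{e^{N\eta-2\kappa}}{2N^2}\Big(P\big(\sigma_jh(t_j,s_j)>\eta\big)-\frac3{2N}\Big).
\end{equation}
Finally, $\bE^P[\Pi_n^2]\le Ne^{\lambda^2T+4\lambda KT}=e^{o(\ell_n)}$, uniformly in $P$.

\textit{Step 5: lower bounds.} Let $\xi_n$ be $-\gamma^{-1}\log(e^{-\gamma\xi^0}+\Pi_n)$ truncated to $[-\ell_n,\ell_n]$. The truncation changes $e^{-\gamma\xi}$ by at most $e^{-\gamma\ell_n}(1+(e^{-\gamma\xi^0}+\Pi_n)^2)$. By the bound on the second moment, uniformly in $P$,
\[
\cD(\xi_n,P)=\cD(\xi^0,P)+\bE^P[e^{\gamma C}\Pi_n]+o(1).
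\]
Let $P_n$ be best responses to $\xi_n$. Along a subsequence realizing the lower limit of the payoffs of the leader, we may assume that $P_n\to P$, by Lemma \ref{lem:weak}. The laws generated by $\hat\al^n$ converge to $P^{a^*}$. Comparing with them gives $\limsup_n\cD(\xi_n,P_n)\le e^{-\gamma y}$. Thus $\xi_n$ is accepted for large $n$, the sequence $\bE^{P_n}[\Pi_n]$ is bounded, and $\cD(\xi^0,P)\le e^{-\gamma y}$.

In case (A), \eqref{eq:audit} shows that $\sigma_jh(t_j,s_j)\le0$ for all $j$, $P$-almost surely. So $h\equiv0$, and Proposition \ref{prop:cover} gives $\bar\al=a^*$ on $[0,t_0]$. In both cases, it follows that $b_t(A)-b_t(a^*)=(\bar\al_t-a_0)\mathbf 1_{\{t\ge t_0\}}$ under $P$. Let $\check P$ have density $\exp(-\gamma a_0(w_T-w_{t_0})-\frac12\gamma^2a_0^2(T-t_0))$ with respect to $P$. Since $c(\al_t)\ge\bar\al_t^2/2$,
\[
e^{-\gamma y}\ge\cD(\xi^0,P)\ge e^{-\gamma y}\,\bE^{\check P}\Big[\exp\Big(\frac\gamma2\int_{t_0}^T(\bar\al_t-a_0)^2dt\Big)\Big].
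\]
Hence $\bar\al=a^*$ almost everywhere on $[0,T]$. Finally, $\xi_n\le\max(\xi^0,-\ell_n)$, so
\[
\liminf_n\bE^{P_n}[x_T-\xi_n]\ge\bE^P[x_T-\xi^0]=W-y .
\]
Letting $y\to0$ completes the proof.
\end{proof}

\section{Conclusions}

We have determined which deviations of a hidden control can be deterred at no cost, when the action set is compact and the drift is a bounded, weakly continuous functional of the control path. For separable utilities unbounded below, this identifies the value of the Stackelberg game. For additive memory, it reduces the game to a single control problem.

In comparison with \cite{HM,CPT,AJV}, the results show that continuous revision of the control is not enough to rule out Mirrlees' fines. A follower who has deviated must also keep all the possibilities that obedience would have given him. With bounded actions, an arbitrarily small after-effect can take some of them away. In the Holmstr\"om--Milgrom model, payments much larger than $\eps^{-2}$ exploit this fully, and payments much smaller than $\eps^{-2}$ gain nothing in the limit.

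We have not identified the limit when $\eps^2\ell$ tends to a positive constant, and we make no claim that the suprema are attained. Limited liability, unbounded actions, volatility control, drifts that couple the paths of the state and of the control, and games with several followers are left for future work.

\end{document}
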